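# The One-to-Two-Player Lift Fails on Pushdown Arenas: Omega-Regularity and Finite-Memory Determinacy along the Caucal Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Randour and Vandenhove proved that a winning condition is $\omega$-regular if and only if chromatic finite memory suffices for both players in all infinite arenas, and that it is enough to check one-player arenas. We determine on which levels of the Caucal hierarchy these results survive, for conditions with finitely many colors and finitely many residuals (for instance, prefix-independent ones).

Our main example is an energy condition with two colors. Both players have memoryless optimal strategies in all their one-player prefix-recognizable arenas, yet in a two-player one-counter arena neither can win with finite memory. The one-to-two-player lift, known to hold on level 0, thus fails on level 1. We show that it holds again on every level $k\ge2$. The characterization of $\omega$-regularity holds from level 1 on. On pushdown arenas without silent moves it fails, but we recover it up to equivalence of games. Two further examples show that, in the characterization, the memory may not depend on the arena on level 1, and the assumption on residuals cannot be dropped on any level.

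## 1 Introduction

**Games on graphs and strategy complexity.** Two players, $\mathcal P_1$ and $\mathcal P_2$, move a token along the colored edges of an *arena*. Player $\mathcal P_1$ wins if the resulting infinite word belongs to a *winning condition* $W$. A *skeleton* is a finite automaton that reads colors and serves as a memory. Bouyer, Randour and Vandenhove [BRV23], extending work of Colcombet and Niwiński [CN06], proved three statements about the class of all arenas.

- *Characterization.* If one skeleton suffices for both players in all arenas, then $W$ is $\omega$-regular.
- *Lift.* If one skeleton suffices in all one-player arenas, then one skeleton suffices in all arenas.
- *Uniformity.* If each arena has a skeleton that suffices in it, then one skeleton suffices in all arenas.

On finite arenas the lift remains true [GZ05, BLORV20], while mean payoff refutes the characterization.

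**Finitely presented arenas.** The proofs in [BRV23] build arenas from arbitrary sequences of words. The infinite arenas met in verification have finite descriptions, and many belong to the *Caucal hierarchy* [Cau02, CW03]. Its level 0 consists of the finite graphs. Level 1 consists of the prefix-recognizable graphs, which are obtained from pushdown graphs by contracting silent moves. Level $k$ is obtained in the same way from pushdown systems of order $k$. We ask how far down this hierarchy the three statements can be pushed.

**Contributions.** We answer this question for conditions with finitely many colors and finitely many residuals (Theorem 3.2).

| Class of arenas | Characterization | Lift | Uniformity |
|---|---|---|---|
| Pushdown | false | false | false |
| Level 1 | true | false | false |
| Level $k\ge2$ | true | true | true |

Each negative entry is witnessed by a prefix-independent condition with two colors. For the conditions we consider, level 1 is therefore the only level of the hierarchy on which the lift fails. The failure is severe: memoryless determinacy in the one-player arenas of level 1 does not even imply determinacy in one-counter arenas (Theorem 3.3).

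We also determine what remains of the characterization on pushdown arenas. Under the same assumptions on $W$, a skeleton suffices in all of them if and only if $W$ has the same winners in all of them as some $\omega$-regular condition (Theorem 3.5). Without the assumption on residuals, no countable family of countable arenas can characterize $\omega$-regularity (Proposition 7.5).

**Related works.** The counterexamples to lifts that we know of weaken the hypothesis on strategies. Kozachinskiy [Koz22] lets the one-player memory grow linearly with the size of a finite arena. The examples in [CO24, CO25] constrain only one of the two players. Ours keeps the strongest hypothesis, memoryless strategies for both players. On the positive side, Berthon and Le Roux [BL26] prove a lift for prefix-independent conditions on arbitrary vertex-colored arenas with finitely many colors.

Particular non-regular conditions have been studied on pushdown arenas, including mean-payoff [CV12], energy [AAH+14] and finitary conditions [CF13]. We use the loop analysis of Chatterjee and Velner [CV12]. Their Example 1 shows that mean payoff needs infinite memory already in one-player pushdown arenas, so mean payoff does not refute the lift. Other borrowed arguments are credited where they occur.

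**Structure.** Section 2 gives definitions and Section 3 the main results. Section 4 refutes the lift. Sections 5 and 6 prove the positive results. Section 7 gives the remaining examples.

## 2 Preliminaries

Throughout, $C$ is a **finite** set of colors.

**Arenas and strategies.** An arena has a set of states $S=S_1\uplus S_2$ and a set of edges $E\subseteq S\times C\times S$, and every state has an outgoing edge. Player $\mathcal P_i$ chooses the next edge in $S_i$. The arena is *one-player* if $S_1$ or $S_2$ is empty. Given $W\subseteq C^\omega$, a strategy is *optimal* if it wins from every state from which its player can win.

**Skeletons.** A skeleton $\mathcal M$ is a complete deterministic finite automaton over $C$ with no acceptance condition. We keep only reachable states, and write $\otimes$ for the product. A strategy is *based on* $\mathcal M$ if its moves depend only on the current arena state and on the state reached by $\mathcal M$ on the colors seen so far. It is *memoryless* if $\mathcal M$ has one state. A *finite-memory* strategy may, more generally, use a finite automaton that reads edges.

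**Residuals and $\omega$-regularity.** The residuals of $W$ are the sets $w^{-1}W=\{x\mid wx\in W\}$ for $w\in C^*$. If there are finitely many, $W$ has *finite index* and they form a skeleton $\mathcal M_\sim$. If there is only one, $W$ is *prefix-independent*.

An $\omega$-regular condition has finite index. It is recognized by a deterministic automaton with a parity condition on transitions. In every arena, each state is then won by one player, and both players have optimal strategies based on the skeleton of this automaton [Zie98]. Two $\omega$-regular languages with the same ultimately periodic words are equal.

**Pushdown systems.** A pushdown system has finite sets $Q$ of control states and $\Gamma$ of stack symbols, and finitely many rules $(q,Z)\to(q',\alpha)$ with $|\alpha|\le2$. Such a rule takes the configuration $(q,Z\beta)$ to $(q',\alpha\beta)$. The *head* of $(q,Z\beta)$ is $(q,Z)$, and its *height* is $|Z\beta|$. A system of order 2 works on a stack of stacks and can also duplicate or discard the topmost stack. Higher orders iterate this construction.

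To obtain an arena, partition $Q$ into $Q_1$, $Q_2$ and $Q_\varepsilon$, and fix an initial configuration. Rules leaving $Q_1\cup Q_2$ carry a color, and the others are *silent*. The states of $\mathcal P_i$ are the reachable configurations with control state in $Q_i$. An edge consists of a colored rule followed by silent rules up to the next state. Silent runs that block or diverge create no edge, so a color can be output first and checked afterwards.

Let $\mathsf H_k$ be the class of arenas obtained from systems of order $k$. It corresponds to level $k$ of the Caucal hierarchy [CW03], a fact we use only for terminology. The class $\mathsf{PD}$ of *pushdown arenas* is the case of order 1 with $Q_\varepsilon=\emptyset$. We have $\mathsf{PD}\subseteq\mathsf H_1\subseteq\mathsf H_2\subseteq\cdots$, and these classes are countable up to isomorphism.

**Loops and stairs.** Consider a system of order 1. A *loop* on the head $(q,Z)$ is a non-empty run from $(q,Z)$ to some $(q,Z\alpha)$. It can be repeated forever from any configuration with this head. A run is *balanced* if it ends at its initial height and never goes below it.

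A *stair* of a finite or infinite run is a position whose height is at most all later heights. An infinite run has infinitely many stairs. Between consecutive stairs lies either one non-popping rule, or a push followed by a run that removes the new top symbol. Between two stairs with the same head lies a loop.

**Regular strategies.** In a pushdown parity game, each player has a memoryless strategy that wins from all their winning configurations and is computed by a finite automaton reading the configuration [CS08]. We use this result in the following form.

**Fact 2.1.** *Let $L$ be recognized by a deterministic parity automaton with skeleton $\mathcal M$. In a pushdown arena, each player has an optimal strategy for $L$ based on $\mathcal M$ with the following property. From any given state, the plays consistent with the strategy produce the same words as the plays of some pushdown arena from its initial state.*

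To see this, apply [CS08] to the product with $\mathcal M$, subdividing rules so that priorities lie on control states. Then store the states of the strategy's automaton in the stack and delete the rules that the strategy does not use.

## 3 Concepts and classification

**Definition 3.1.** Let $\mathsf K$ be a class of arenas. A condition is *$\mathcal M$-determined on* $\mathsf K$ if, in each arena of $\mathsf K$, every state is won by one player and both players have optimal strategies based on $\mathcal M$. It is *chromatic-finite-memory (CFM) determined on* $\mathsf K$ if this holds for some $\mathcal M$. It is *arena-wise CFM determined on* $\mathsf K$ if it is CFM determined on $\{\mathcal A\}$ for each $\mathcal A\in\mathsf K$.

We consider three statements, each quantified over all finite $C$ and all $W\subseteq C^\omega$ of finite index.

- **(Char)** If $W$ is CFM determined on $\mathsf K$, then $W$ is $\omega$-regular.
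- **(Lift)** If $W$ is CFM determined on the one-player arenas of $\mathsf K$, then it is CFM determined on $\mathsf K$.
- **(Unif)** If $W$ is arena-wise CFM determined on $\mathsf K$, then it is CFM determined on $\mathsf K$.

**Theorem 3.2 (Classification).** *All three statements fail for $\mathsf{PD}$. Only (Char) holds for $\mathsf H_1$. All three hold for $\mathsf H_k$ when $k\ge2$.*

**Main results.** The classification rests on three theorems. For $x\in\{-1,+1\}^\omega$, let $\sigma_n(x)$ be the sum of its first $n$ letters, and put
$$W_{\rm lo}=\{x\mid \inf_n\sigma_n(x)>-\infty\},\qquad W_{\rm hi}=\{x\mid \sigma_n(x)\not\to-\infty\}.$$
Both conditions are prefix-independent.

**Theorem 3.3 (Failure of the lift).** *There is a one-counter arena $\mathcal D\in\mathsf{PD}$ such that, whenever $W_{\rm lo}\subseteq W\subseteq W_{\rm hi}$:*

1. *both players have memoryless optimal strategies in all one-player arenas of $\mathsf H_1$;*
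2. *neither player has a finite-memory winning strategy from the initial state of $\mathcal D$.*

*For some prefix-independent $W$ in this interval, neither player has any winning strategy from that state.*

**Theorem 3.4 (Characterization).** *For $W$ of finite index, the following are equivalent:*

1. *$W$ is $\omega$-regular;*
2. *$W$ is CFM determined on $\mathsf H_1$;*
3. *$W$ is arena-wise CFM determined on the one-player arenas of $\mathsf H_2$.*

**Theorem 3.5 (Characterization up to equivalence).** *A condition $W$ of finite index is CFM determined on $\mathsf{PD}$ if and only if there is an $\omega$-regular $L$ such that, in every pushdown arena, each player has the same winning states for $W$ and for $L$.*

In particular, pushdown games with a fixed such $W$ are solvable in exponential time, by [Wal01].

*Proof of Theorem 3.2.* The positive entries follow from Theorem 3.4, since $\omega$-regular conditions are CFM determined on all arenas. Theorem 3.3 refutes (Lift), and Proposition 7.4 refutes (Unif), for both $\mathsf{PD}$ and $\mathsf H_1$. Proposition 7.1 refutes (Char) for $\mathsf{PD}$. ∎

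## 4 Failure of the lift on the first level

Here $C=\{-1,+1\}$. The *weight* of a run is the sum of its colors.

**One-player arenas.** The next lemma is a variant of the analysis of good cycles in [CV12].

**Lemma 4.1.** *Let $\rho$ be a run of an order-1 system with infinitely many colored rules, and let $x$ be its word.*

1. *If all loops on heads of $\rho$ have non-negative weight, then $x\in W_{\rm lo}$.*
2. *If all loops on heads of $\rho$ that contain a colored rule have negative weight, then $x\notin W_{\rm hi}$.*

*Proof.* Choose stairs $i_0<i_1<\cdots$ with the same head. Under the first hypothesis, we show that segments starting at one of the $i_k$ have weight bounded below by a constant. This gives item 1.

First, balanced segments after $i_0$ have weight at least $-D$ for some $D\ge1$. Otherwise, there are such segments of arbitrarily low weight that share their initial head and their final head. Fix one of them. It lies in the loop from $i_0$ to some $i_k$, and substituting a sufficiently light segment for it gives a negative loop.

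Now take a finite segment starting at $i_k$ and cut it at its own stairs. Each piece weighs at least $-D$. Deleting loops between stairs with equal heads does not increase the weight, and eventually leaves fewer than $|Q||\Gamma|$ pieces. So the segment weighs at least $-D|Q||\Gamma|$.

Under the second hypothesis, all loops on heads of $\rho$ have non-positive weight. By the same argument with signs reversed, segments starting at one of the $i_k$ have weight bounded above. Infinitely many of the loops from $i_k$ to $i_{k+1}$ weigh at most $-1$. Hence $\sigma_n(x)\to-\infty$. ∎

*Proof of Theorem 3.3, item 1.* Consider a one-player arena of $\mathsf H_1$.

Suppose that it belongs to $\mathcal P_1$. If some play from $s$ is in $W\subseteq W_{\rm hi}$, Lemma 4.1(2) gives a reachable loop of non-negative weight containing a colored rule. Repeating it gives a play in $W_{\rm lo}$. Thus each winning state $s$ has a least credit $e(s)\in\mathbb N$ such that some play from $s$ keeps all its partial sums at least $-e(s)$.

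At $s$, choose the first edge $(s,c,s')$ of such a play. Then $e(s')$ exists and $e(s')\le e(s)+c$. Summing these inequalities shows that this memoryless strategy keeps the partial sums from $s$ at least $-e(s)$. It is therefore optimal.

Suppose that the arena belongs to $\mathcal P_2$. If some play from $s$ is outside $W\supseteq W_{\rm lo}$, Lemma 4.1(1) gives a reachable negative loop. Repeating it gives a play whose sums tend to $-\infty$. We claim that some play from $s$ with this property uses at most one outgoing edge of each state.

If the arena has a negative cycle reachable from $s$, take a shortest path to a simple negative cycle and repeat that cycle. Otherwise our play visits each state finitely often. Shorten it by always jumping to the last occurrence of the current state before taking the next edge. Only non-negative cycles are removed, so the sums still tend to $-\infty$. This proves the claim.

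We finish with the usual uniformization [CN06]. Enumerate the winning states. For each in turn, define the strategy along the play given by the claim, until that play meets a state where the strategy is already defined. Tending to $-\infty$ is a prefix-independent property, so the resulting memoryless strategy is optimal. ∎

**The duel.** For non-empty words $g$ and $b$, the arena $\mathcal D(g,b)$ is played in rounds.

- First, $\mathcal P_1$ outputs $b^ng^{3n}$ for some $n\ge1$ of their choice, or outputs $b^\omega$.
- Then $\mathcal P_2$ outputs $g^\ell b^{3\ell}$ for some $\ell\ge1$ of their choice, or outputs $g^\omega$.

To implement the first half, push a token for each $b$. After each $b$, $\mathcal P_1$ either starts another $b$ or starts removing the tokens, which outputs $g^3$ per token and involves no further choice. The first token is marked, so that removing it hands over control. The second half is symmetric. This is a pushdown arena whose stack acts as a single counter, and each player always starts their half from the same state. Each half resembles [CV12, Example 1].

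*End of the proof of Theorem 3.3.* Let $\mathcal D=\mathcal D(+1,-1)$. A round weighs $2n-2\ell$, and a player who pushes forever loses.

Under a finite-memory strategy of $\mathcal P_1$, the number $n$ depends only on the memory state at the start of the round. It thus takes finitely many finite values. If $\mathcal P_2$ always plays one fixed $\ell$ larger than all of them, the sums tend to $-\infty$. Symmetrically, against a finite-memory strategy of $\mathcal P_2$, a large fixed $n$ makes the sums tend to $+\infty$. This proves item 2.

The last assertion is a Gale–Stewart diagonalization, which uses the axiom of choice. The set $F=W_{\rm hi}\setminus W_{\rm lo}$ is partitioned into countable classes by the relation of having a common suffix. Discard the strategies of $\mathcal P_1$ that allow a word outside $W_{\rm hi}$, and those of $\mathcal P_2$ that allow a word in $W_{\rm lo}$. These are not winning for any $W$ in the interval.

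Each remaining strategy allows continuum many words of $F$. Indeed, against $\mathcal P_1$, choose any $\ell>n$ in each round. Against $\mathcal P_2$, choose in each round any $n$ that brings the sum above $0$. Different choices give different words.

There are at most continuum many strategies. By transfinite induction, assign to each remaining strategy a fresh class containing a word that it allows. Let $W$ be the union of $W_{\rm lo}$ and the classes assigned to strategies of $\mathcal P_2$. Then $W$ is prefix-independent and no strategy is winning. ∎

## 5 From test arenas to $\omega$-regularity

Let $W$ have finite index, and let $\mathcal N$ be the product of $\mathcal M_\sim$ with some skeleton. Paths and cycles of $\mathcal N$ are sequences of transitions. Cycles are non-empty and need not be simple. Inside a word, a path stands for its sequence of colors.

A cycle $\gamma$ on a state $m$ is *winning* if $w\gamma^\omega\in W$ for the words $w$ leading to $m$, and *losing* otherwise. This *value* $\operatorname{val}(\gamma)$ does not depend on $w$. It is invariant under rotation, since $w(\pi\pi')^\omega=w\pi(\pi'\pi)^\omega$.

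**Proof ideas.** The cycle-consistency property of [BRV23] concerns arbitrary infinite products of cycles, which our arenas cannot all present. We work with two finite properties instead, required of all cycles $\gamma,\delta$ on a common state.

- **(A)** If $\gamma$ and $\delta$ have the same value, then $\gamma\delta$ has this value.
- **(B)** $\operatorname{val}(\gamma\delta^2)=\operatorname{val}(\gamma\delta)$.

Property (A) is tested by finite arenas. Property (B) can be tested by two players on level 1, or by one player on level 2.

**Combining cycles.** The first part of the next proof is the cycle-order independence of [BRV23]. The second is Simon's argument on idempotent commuting loops [BS73].

**Lemma 5.1.** *Under (A) and (B), the value of a cycle depends only on its set of transitions.*

*Proof.* We first show that a product of three cycles on one state has the same value in every order. This is clear if all three have the same value. Otherwise two of them, $\alpha$ and $\beta$, have a value $v$, and the third, $\delta$, has the opposite value.

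If $\alpha\delta$ or $\beta\delta$ has value $v$, then so does $\alpha\beta\delta$, by rotation and (A). If neither does, then $(\delta\alpha)(\beta\delta)$ has the opposite value. So does its rotation $\alpha\beta\delta^2$, and hence $\alpha\beta\delta$ by (B). This criterion is symmetric in $\alpha$ and $\beta$, and every order is a rotation of $\alpha\beta\delta$ or of $\beta\alpha\delta$.

Let $\approx$ be the equivalence on paths generated by duplicating a subcycle and by swapping two adjacent subcycles on the same state. By rotation, (B) and the above, equivalent cycles have the same value.

Let $\gamma$ be a cycle on $m$, and $\pi$ a path from $m$ using only transitions of $\gamma$. We claim that $\gamma\approx\pi\rho$ for some $\rho$. This holds for the empty path. Assume it for $\pi$, and let $e$ be a transition of $\gamma$ extending $\pi$. Since $\gamma\approx\gamma\gamma\approx\pi\rho\gamma$, we may assume $\rho=\rho_1e\rho_2$. Then
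$$\gamma\approx\pi\rho\pi\rho=\pi\rho_1(e\rho_2\pi)\rho\approx\pi(e\rho_2\pi)\rho_1\rho,$$
which proves the claim for $\pi e$.

Let $\gamma$ and $\delta$ have the same transitions, and rotate them to a common state. Writing $\gamma\approx\delta\rho$, we get $\delta\gamma\approx\delta\delta\rho\approx\gamma$. Symmetrically, $\gamma\delta\approx\delta$. As $\gamma\delta$ is a rotation of $\delta\gamma$, the values of $\gamma$ and $\delta$ agree. ∎

Under (A) and (B), let $L$ be the set of words whose infinitely repeated transitions in $\mathcal N$ are exactly the transitions of a winning cycle. This is a Muller condition. Thus **$L$ is $\omega$-regular and agrees with $W$ on ultimately periodic words**.

**Lemma 5.2.** *If (A) holds and (B) fails, there are a winning cycle $\gamma$ and a losing cycle $\delta$ on one state such that, for $i,j\ge1$, the cycle $\gamma^i\delta^j$ is winning if $i\ge2j$ and losing if $j\ge2i$.*

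*Proof.* Two cycles violating (B) have different values, by (A). Call the winning one $\gamma$ and the losing one $\delta$. For $(i,j)\ne(0,0)$, put $f(i,j)=\operatorname{val}(\gamma^i\delta^j)$. Then $f$ takes both values on $\{1,2\}^2$.

The pairs of a given value are closed under addition, because $\gamma^{i+i'}\delta^{j+j'}$ is a rotation of $(\gamma^i\delta^j)(\delta^{j'}\gamma^{i'})$. Let $(p,q)\in\{1,2\}^2$ be winning and let $i\ge2j$. Then
$$q\,(i,j)=j\,(p,q)+(qi-pj)\,(1,0)$$
is a sum of winning pairs. Hence $f(i,j)=f(qi,qj)$ is winning. The other case is symmetric. ∎

**Flowers.** For $w\in C^*$ and non-empty $U\subseteq C^+$, a *flower* $\mathrm{Fl}(w,U)$ is a one-player arena that outputs $w$ and reaches a hub. Each edge leaving the hub starts a path that returns to it with no further choice, and the words on these petals form $U$. We use flowers, owned by either player, as in [CN06, BRV23].

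- **(F1)** Suppose $W$ is $\mathcal N$-determined on two-petal flowers, for all stems and petals. Then (A) holds. Indeed, let $\gamma,\delta$ be winning cycles on the state reached by $w$. In $\mathrm{Fl}(w,\{\gamma,\delta\})$, a strategy of $\mathcal P_2$ based on $\mathcal N$ always picks the same petal, and loses. So $\mathcal P_2$ cannot win at all, and $w(\gamma\delta)^\omega\in W$. Losing cycles are symmetric.
- **(F2)** Suppose $W$ is CFM determined on $\mathrm{Fl}(w,U)$ for each owner. If all ultimately periodic sequences of petals are won by the same player, then that player wins all of $wU^\omega$. Indeed, a strategy based on any skeleton picks an ultimately periodic sequence of petals.

**Lemma 5.3.** *If (A) and (B) hold and $W$ is arena-wise CFM determined on the one-player arenas of $\mathsf H_1$, then $W=L$.*

*Proof.* Let $x\in C^\omega$, and let $T$ be its set of infinitely repeated transitions. Then $x\in wU^\omega$, where $w$ leads to some state $m$ and $U$ consists of the words of all cycles on $m$ with transition set exactly $T$.

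The language $U$ is regular, so $\mathrm{Fl}(w,U)$ can be realized in $\mathsf H_1$. The hub outputs the first letter of a petal and silently pushes the rest in reverse, checking membership in $U$ in its control state. The rest is then output by popping. By Lemma 5.1, all finite products of petals have the same value. By (F2), $x\in W$ if and only if this value is winning, that is, if and only if $x\in L$. ∎

**Testing (B) with two players.**

**Lemma 5.4.** *If $W$ is $\mathcal M$-determined on $\mathsf{PD}$, then (A) and (B) hold for $\mathcal N=\mathcal M_\sim\otimes\mathcal M$.*

*Proof.* Property (A) follows from (F1). Suppose (B) fails. Take $\gamma,\delta$ from Lemma 5.2, and a word $w$ leading to their state. Consider the arena that outputs $w$ and enters $\mathcal D(\gamma,\delta)$.

A strategy of $\mathcal P_1$ based on $\mathcal N$ either outputs $w\delta^\omega$ and loses, or picks the same $n$ in every round. In the second case, let $\mathcal P_2$ always answer $\ell=5n$. Each round is a rotation of $\gamma^{8n}\delta^{16n}$, which is losing. Symmetrically, no strategy of $\mathcal P_2$ based on $\mathcal N$ wins. This contradicts $\mathcal M$-determinacy. ∎

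**Testing (B) with one player.**

**Lemma 5.5.** *If $W$ is arena-wise CFM determined on the one-player arenas of $\mathsf H_2$, then (A) and (B) hold for some $\mathcal N$.*

*Proof.* One arena of $\mathsf H_2$ contains a flower $\mathrm{Fl}(w,\{u,v\})$ for all $w,u,v$. Its system starts by silently writing an arbitrary $w\#u\#v$ on the stack. To output one of these three words, it duplicates the stack, pops silently down to that word, outputs it while popping, and discards the copy.

Let $\mathcal M_i$ suffice in this arena when $\mathcal P_i$ owns it. Optimal strategies win from all winning states at once, so (F1) gives (A) for $\mathcal N=\mathcal M_\sim\otimes\mathcal M_1\otimes\mathcal M_2$.

Each flower $\mathrm{Fl}(w,\{u^nv^n\mid n\ge1\})$ can also be realized in $\mathsf H_2$. On leaving the hub, push $n$ tokens silently and duplicate the stack. Use one copy to output $u^n$ and the other to output $v^n$.

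Suppose (B) fails, and take $\gamma,\delta,w$ as in the previous proof. All cycles $\delta^n\gamma^{2n}$ are winning and all cycles $\gamma^n\delta^{2n}$ are losing. Following [CN06], we bracket one word in two ways:
$$w\,(\delta\gamma^2)(\delta^4\gamma^8)\cdots=w\delta\,(\gamma^2\delta^4)(\gamma^8\delta^{16})\cdots.$$
By (A) and (F2), the left side is in $W$ and the right side is not, a contradiction. ∎

*Proof of Theorem 3.4.* Item 1 implies the other two. Item 2 implies item 1 by Lemmas 5.4 and 5.3. Item 3 implies item 1 by Lemmas 5.5 and 5.3. ∎

## 6 From pushdown arenas to $\omega$-regularity up to equivalence

Let $W$ have finite index and be $\mathcal M$-determined on $\mathsf{PD}$. Let $\mathcal N$ and $L$ be given by Lemmas 5.4 and 5.1. The flowers of Lemma 5.3 branch infinitely and are no longer available. We prove the following substitute.

**Proposition 6.1.** *If all plays from a state of a pushdown arena are in $L$, then they are all in $W$.*

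**Proof ideas.** If one play were outside $W$, then $\mathcal P_2$, given all the states, could produce such a play with a strategy based on $\mathcal M$. In a finite arena this play would be ultimately periodic, a contradiction. In a pushdown arena it may instead avoid repeating any configuration. When the stack is a counter, such a play visits each height a bounded number of times, which permits an induction. We then reduce general stacks to counters, one recursive component at a time.

**Generators.** Fix one of the plays, with word $x$. Let $T$ be the set of transitions of $\mathcal N$ that $x$ takes infinitely often. Since $x\in L$, this is the transition set of a winning cycle. From now on, we only use transitions in $T$ and the states they touch. An infinite path from $m$ is *winning* if it is a winning continuation of the words leading to $m$. This property is unaffected by removing a prefix of the path.

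A *generator* is a pushdown system whose control states are tagged by states of $\mathcal N$. Each rule is labeled by a non-empty set of non-empty paths from the tag of its source to the tag of its target. In the constructions below, rules that would have an empty label are omitted. An *output* of a run is obtained by choosing one path for each step and concatenating. A generator is

- *elementary* if each label is a single transition;
- *finite-state* if no rule changes the stack;
- *one-counter* if it has a single stack symbol;
- *sound* if all outputs of loops are winning cycles;
- *safe* if all outputs of infinite runs are winning.

A *gadget* is an elementary generator with an initial head from which all infinite runs have winning outputs. Its *traces* are the outputs of the runs from this head to the empty stack. A set of finite paths is *tame* if its non-empty members are covered by the traces of finitely many gadgets.

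Let $B$ be a generator with tame labels. Split its rules so that each label is covered by one gadget and consists of paths with a common transition set. Make this gadget record the transitions it outputs, and let it empty its stack only with the right transition set and the right final tag. Replace each label by the traces of its gadget, and call the result $B^+$. Its labels are tame, and it produces all outputs of $B$. By Lemma 5.1, $B^+$ is sound if $B$ is.

The *expansion* of $B$ is the elementary generator that executes each rule of $B^+$ by running the corresponding gadget. It keeps the pending rule in its control state and treats the top symbol as the marked bottom symbol of the gadget. When the marked symbol is to be popped, it completes the pending rule instead. No silent steps are needed.

An infinite run of the expansion from a configuration of $B$ either simulates an infinite run of $B^+$, or stays forever in one gadget and has a winning output. This gives the following observation.

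> (†) If $B$ has tame labels and $B^+$ is safe, then the outputs of the runs of $B$ from a head to the empty stack form a tame set.

Single transitions are tame. Tame sets are closed under subsets, finite unions and, by (†), concatenation.

**Finite-state generators.**

**Lemma 6.2.** *If $B$ is sound, has tame labels and is not safe, then $B^+$ has an infinite run with a losing output and no repeated configuration. In particular, sound finite-state generators with tame labels are safe.*

*Proof.* Build a pushdown arena owned by $\mathcal P_2$. It outputs a word leading to the appropriate tag, then runs the expansion of $B$ from the start of a run with a losing output. Put a new symbol at the bottom of the stack. To avoid dead ends, give each configuration an escape to a component that repeats a winning cycle on its tag.

Player $\mathcal P_2$ wins, and hence wins with a strategy based on $\mathcal M$. The resulting play takes no escape and does not stay in one gadget. So it simulates an infinite run of $B^+$.

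The tag determines the memory state. If this run repeated a configuration, the play would therefore be ultimately periodic. Its period, started at a configuration of $B^+$ of least height, would be a loop. By soundness, the play would be in $W$, a contradiction. ∎

**One-counter generators.**

**Lemma 6.3.** *Sound one-counter generators with tame labels are safe.*

*Proof.* Suppose $B$ is a counterexample, and replace it by $B^+$. By Lemma 6.2, some infinite run with a losing output visits each height at most $c$ times, where $c$ is the number of control states.

Let $U_k(p,q)$ be the set of outputs of balanced runs from $p$ to $q$ that visit each height at most $k$ times. Let $B_k$ be the following finite-state generator on the control states of $B$. For each $p$, and each incrementing rule of $B$ from $p'$ to $q$ with label $U$, it has a rule from $p$ to $q$ labeled $U_k(p,p')\,U$. Outputs of loops of $B_k$ are outputs of loops of $B$, so $B_k$ is sound.

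We show by induction on $k$ that all sets $U_k(p,q)$ are tame. For $k=1$ they contain only empty paths. Consider a balanced run visiting each height at most $k+1$ times. Choose a highest position, say $h$ levels above the start. Cut at the last increment from each lower level before this position, and at the first decrement to each lower level after it. This gives a factorization
$$e_0\uparrow e_1\uparrow\cdots e_{h-1}\uparrow\ f\ \downarrow e'_{h-1}\cdots\downarrow e'_1\downarrow e'_0 .$$
The segment $f$ stays at one height, so it has at most $k$ steps. Each $e_i$ and $e'_i$ is balanced. It visits each height at most $k$ times, since that height is also visited at the peak or on its other side. By induction, the outputs of $f$ and of the segments ${\downarrow}\,e'_i$ lie in one tame set $R$, independent of the run.

Define a one-counter generator $B'$ with two phases. In the first, it follows rules of $B_k$, optionally incrementing at each step. In the second, each step decrements and outputs a non-empty path of $R$. It can start the second phase at any time and cannot leave it. Runs of $B'$ from height 1 to height 0 output every non-empty member of $U_{k+1}(p,q)$.

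Infinite runs of $(B')^+$ remain in the first phase. Once the counter is forgotten, they are runs of a sound finite-state generator with tame labels. So $(B')^+$ is safe by Lemma 6.2, and (†) completes the induction.

Finally, the height along our losing run tends to infinity. Cut the run just after the increment that leaves each height for the last time. A suffix of its output is then an output of an infinite run of $B_c$. But $B_c$ is safe by Lemma 6.2, a contradiction. ∎

**General stacks.**

**Lemma 6.4.** *Every sound elementary generator $B$ is safe.*

*Proof.* For a tuple $X=(q,Z,q',T')$, an *$X$-run* is a run from $(q,Z)$ to $(q',\varepsilon)$ whose output has transition set $T'$. Call $X$ a *variable* if an $X$-run exists, and let $U_X$ be the set of outputs of $X$-runs. An $X$-run consists of one rule followed by zero, one or two runs of the same form, its *children*. Write $X\to Y$ if some $X$-run has a $Y$-run as a child.

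We prove that each $U_X$ is tame, by induction over the strongly connected components of $\to$. Fix a component $S$. Its variables share one transition set $T'$. Call a variable *lower* if it is reachable from $S$ and lies outside $S$, and assume that $U_Y$ is tame for all lower $Y$.

Define a one-counter generator $B_S$. Its control states are the variables of $S$, tagged like their first components, and the states of $\mathcal N$. It has the following rules.

1. For an $X$-run with $X\in S$ whose first child in $S$ is a $Y$-run, there is a rule from $X$ to $Y$ that outputs the part before this child. It increments if another child follows, and leaves the counter unchanged otherwise.
2. For an $X$-run with $X\in S$ and no child in $S$, there is a decrementing rule from $X$ to the final tag of the run. It outputs the whole run.
3. For a lower $Y$, there is a decrementing rule labeled $U_Y$ from the initial tag of $Y$ to its final tag.
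4. Only if some $X$-run with $X\in S$ has two children in $S$: each state $m$ of $\mathcal N$ receives a copy of the rules leaving variables tagged $m$.

Merge rules of the same kind that have the same endpoints and the same effect on the counter. There are then finitely many rules, and their labels are tame.

The output of an $X$-run, for $X\in S$, is an output of a run of $B_S$ from $X$ at height 1 to the final tag at height 0. This follows by induction on the $X$-run. If no child is in $S$, use kind 2. Otherwise use kind 1 and simulate the first child in $S$. If another child follows, use kind 3 when it is lower, and start its simulation with kind 4 when it is in $S$.

We check that $B_S$ is sound. Consider first a loop that uses no rule of kind 2 and no copy of one. If it visited a state of $\mathcal N$, then tracing it backwards would show that all its rules have kind 3. This is impossible, since those rules decrement. So all its rules have kind 1. The corresponding parts of runs of $B$ concatenate to a loop of $B$, whose output is winning.

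Any other loop outputs cycles with transition set exactly $T'$. Such a loop exists only if kind 4 is present, because otherwise no rule leads from a state of $\mathcal N$ to a variable. In that case, take an $X$-run with two children in $S$. The part before its second child has transition set $T'$. Follow a chain of arrows from the variable of that child back to $X$, each time appending the part of a run that precedes the relevant child. This gives a loop of $B$ with transition set $T'$. By Lemma 5.1, all cycles with this transition set are winning.

So $B_S^+$ is sound, and it is safe by Lemma 6.3. By (†), $U_X$ is tame for all $X\in S$, which completes the induction.

Now cut an infinite run of $B$ at its stairs. Each piece is one rule, or a push followed by an $X$-run. Form the finite-state generator whose control states are the heads of $B$ and whose labels collect the outputs of these pieces. It is sound and has tame labels. By Lemma 6.2, the output of the run is winning. ∎

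*Proof of Proposition 6.1.* Take the product of the pushdown system with $\mathcal N$, and keep only the rules that our play uses infinitely often. This is an elementary generator. The head of each of its loops occurs along the play, so repeating that loop from there gives another play from the same initial state. That play is in $L$, so the generator is sound. By Lemma 6.4, $x\in W$. ∎

*Proof of Theorem 3.5.* Suppose $W$ is CFM determined on $\mathsf{PD}$. If $\mathcal P_1$ wins for $L$ from some state, Fact 2.1 and Proposition 6.1 show that $\mathcal P_1$ also wins for $W$. The same holds for $\mathcal P_2$, by complementing both conditions. Since every state is won by one player for $L$, the winning states coincide.

Conversely, suppose $W$ and an $\omega$-regular $L$ have the same winning states in all pushdown arenas. Take a strategy from Fact 2.1 and a state from which it wins for $L$. Give all states of the associated pushdown arena to the opponent. The player wins this arena for $L$, and hence for $W$. So the strategy also wins for $W$, and $W$ is CFM determined on $\mathsf{PD}$. ∎

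## 7 Applications to payoff conditions

Here $C=\{0,1\}$. We write $[x]=\sum_{i\ge1}2^{-i}x_i$ for a finite or infinite word $x$. Let $\mathrm{Inf}$ be the set of words with infinitely many 1s.

### 7.1 Positive mean payoff

**Proposition 7.1.** *The prefix-independent condition $W_+=\{x\mid\liminf_n\frac1n\sum_{i\le n}x_i>0\}$ is memoryless-determined on $\mathsf{PD}$ and is not $\omega$-regular.*

*Proof.* The language $W_+$ is a proper subset of $\mathrm{Inf}$ with the same ultimately periodic words, so it is not $\omega$-regular. The language $\mathrm{Inf}$ has a one-state parity automaton. By Fact 2.1, it suffices to show that if all plays from a state of a pushdown arena are in $\mathrm{Inf}$, then they are all in $W_+$.

By König's lemma, there is $K$ such that every run colored only by 0 and starting from a reachable head, taken as a configuration of height 1, has length less than $K$. Hence any $K$ consecutive 0-edges of a play bring the stack, at some point, below its height at their start. Each block of 0s therefore splits into pieces of length at most $K$ that lower the height by one, followed by a remainder shorter than $K$.

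In a prefix with $b$ ones, the ones and the remainders take at most $(K+1)(b+1)$ steps. So the number of pieces is at most the initial height plus $(K+1)(b+1)$. The prefix thus has length $O(b+1)$. ∎

**Remark 7.2.** (Char) fails for *every* countable family of countable, finitely branching arenas. In each arena, fix a memoryless optimal strategy of $\mathcal P_1$ for $\mathrm{Inf}$. From each winning state, the words it allows form a compact set. Let $W$ consist of the words that share a suffix with a word in one of these sets, or with an ultimately periodic word of $\mathrm{Inf}$. (Compare the finitary substitutes of [OS24].) Then $W$ is prefix-independent and memoryless-determined on the family. It is a countable union of closed sets, which $\mathrm{Inf}$ is not. Since it has the same ultimately periodic words as $\mathrm{Inf}$, it is not $\omega$-regular.

### 7.2 Limit superior of discounted sums

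For real $t$, consider the prefix-independent condition
$$V_t=\{x\mid\limsup_n\,[x_nx_{n+1}\cdots]>t\}.$$
The next lemma comes from Serre's proof that winning regions of pushdown games are regular [Ser03].

**Lemma 7.3.** *In a fixed arena of $\mathsf H_1$, only finitely many sets are winning regions of $\mathcal P_1$ for prefix-independent conditions.*

*Proof.* Let silent control states record whose move is in progress, and play the game rule by rule. A player who blocks or plays silently forever loses. This preserves the winning states, and the winner of an infinite run is unaffected by removing a prefix.

For $R\subseteq Q$, let $\tau(q,Z,R)$ say whether $\mathcal P_1$ wins from $(q,Z)$ in the game where emptying the stack ends the play, and is a win for $\mathcal P_1$ exactly when the control state is in $R$. Let $R_\alpha$ be the set of $q$ such that $\mathcal P_1$ wins from $(q,\alpha)$. Splitting plays at the first time the stack becomes $\alpha$ gives
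$$q\in R_{Z\alpha}\iff\tau(q,Z,R_\alpha).$$
The set $R_\varepsilon$ does not depend on the condition. So the winning region is determined by the table $\tau$, and there are finitely many possible tables. ∎

**Proposition 7.4.** *For some $\theta$, the condition $V_\theta$ is arena-wise CFM determined on $\mathsf H_1$ but agrees with no $\omega$-regular language on ultimately periodic words. In particular, it is not CFM determined on $\mathsf{PD}$.*

*Proof.* For $t<t'$, there is an $\omega$-regular $R$ with $V_{t'}\subseteq R\subseteq V_t$. Indeed, choose $k$ with $2^{-k}\le t'-t$, and require infinitely many occurrences of factors $u$ of length $k$ with $[u]>t$.

Fix an arena of $\mathsf H_1$. The winning region of $\mathcal P_1$ for $V_t$ is monotone in $t$. By Lemma 7.3, it is locally constant outside a finite set of thresholds. Around any other $\theta$, we get $\omega$-regular conditions $R^-\subseteq V_\theta\subseteq R^+$ with the same winning region. Let $\mathcal P_1$ play optimally for $R^-$ and $\mathcal P_2$ for $R^+$. This shows that $V_\theta$ is CFM determined on the arena. As $\mathsf H_1$ is countable, all but countably many $\theta$ have this property in every arena.

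For $z\in\{0,1\}^\omega$, put $\theta_z=[11\,0z_1\,0z_2\cdots]$. Let $p=11\,0z_1\cdots0z_{n-1}\,00$. The factor $11$ occurs in $p^\omega$ only at the start of a period, so the largest value of a suffix is $[p^\omega]$. Comparing digits gives
$$p^\omega\in V_{\theta_z}\iff z_n=0.$$
Hence the ultimately periodic words of $V_{\theta_z}$ determine $z$. There are countably many $\omega$-regular languages, so all but countably many $\theta_z$ have both required properties. The last assertion follows from Lemmas 5.4 and 5.1. ∎

### 7.3 Discounted sum

**Proposition 7.5.** *For every countable family of countable arenas, there is $\theta$ such that $\{x\mid[x]\ge\theta\}$ is memoryless-determined on the family and has infinitely many residuals.*

*Proof.* By the contraction principle, each arena has a unique function $v\colon S\to[0,1]$ such that $v(s)$ is the supremum (for $s\in S_1$) or the infimum (for $s\in S_2$) of $(c+v(s'))/2$ over the edges $(s,c,s')$. These functions take countably many values in total.

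The Sturmian subshifts are uncountably many pairwise disjoint, compact, shift-invariant sets with no ultimately periodic word. The map $[\cdot]$ is injective on their union. So one of them has an image $D$ that avoids all values $v(s)$. Choose a word $a$ in it, and put $\theta_n=[a_{n+1}a_{n+2}\cdots]\in D$ and $\theta=\theta_0$. The $\theta_n$ are distinct, so the prefixes of $a$ have distinct residuals.

Let $d(s)>0$ be the distance from $v(s)$ to $D$. The owner of $s$ picks an edge for which $(c+v(s'))/2$ is within $d(s)/4$ of $v(s)$. This defines a memoryless strategy for each player.

Suppose $v(s_0)>\theta$, and consider a play from $s_0$ consistent with the strategy of $\mathcal P_1$. Assume that its first $n$ colors agree with $a$ and that $g_n=v(s_n)-\theta_n$ is positive. Then $g_n\ge d(s_n)$, so the next edge $(s_n,c,s_{n+1})$ satisfies
$$\frac{c+v(s_{n+1})}2\ \ge\ \theta_n+\frac34g_n\ =\ \frac{a_{n+1}+\theta_{n+1}}2+\frac34g_n.$$
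If $c=a_{n+1}$, then $g_{n+1}\ge\frac32g_n$. Since $g_n\le1$, the play eventually deviates from $a$. At the first deviation, the inequality forces $c=1$ and $a_{n+1}=0$, so the word $x$ of the play has $[x]>\theta$. Symmetrically, $\mathcal P_2$ ensures $[x]<\theta$ when $v(s_0)<\theta$. ∎

Applied to $\bigcup_k\mathsf H_k$, this shows that the finite-index assumption cannot be removed from (Char) on any level.

## 8 Conclusion

For conditions with finitely many colors and finitely many residuals, the results of [BRV23] need only finitely presented arenas. Level 1 of the Caucal hierarchy suffices for the characterization of $\omega$-regularity. Level 2 suffices for the lift and for making the skeleton independent of the arena. Our examples show that level 1 does not suffice for these two statements, and that pushdown arenas give the characterization only up to equivalence.

We do not know whether the lift holds on levels $k\ge2$ for conditions with infinitely many residuals. By Proposition 7.5, a proof could not go through the $\omega$-regularity of the condition.

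## References

- [AAH+14] P. A. Abdulla, M. F. Atig, P. Hofman, R. Mayr, K. Narayan Kumar, P. Totzke. Infinite-state energy games. CSL-LICS 2014.
- [BL26] R. Berthon, S. Le Roux. Positional determinacy with colored vertices: a 1-to-2-player lift. CONCUR 2026.
- [BLORV20] P. Bouyer, S. Le Roux, Y. Oualhadj, M. Randour, P. Vandenhove. Games where you can play optimally with arena-independent finite memory. CONCUR 2020.
- [BRV23] P. Bouyer, M. Randour, P. Vandenhove. Characterizing omega-regularity through finite-memory determinacy of games on infinite graphs. TheoretiCS 2, 2023.
- [BS73] J. A. Brzozowski, I. Simon. Characterizations of locally testable events. Discrete Mathematics 4, 1973.
- [Cau02] D. Caucal. On infinite terms having a decidable monadic theory. MFCS 2002.
- [CF13] K. Chatterjee, N. Fijalkow. Infinite-state games with finitary conditions. CSL 2013.
- [CN06] T. Colcombet, D. Niwiński. On the positional determinacy of edge-labeled games. Theoretical Computer Science 352, 2006.
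- [CO24] A. Casares, P. Ohlmann. Positional $\omega$-regular languages. arXiv:2401.15384.
- [CO25] A. Casares, P. Ohlmann. The memory of $\omega$-regular and BC($\Sigma^0_2$) objectives. arXiv:2502.05840.
- [CS08] A. Carayol, M. Slaats. Positional strategies for higher-order pushdown parity games. MFCS 2008.
- [CV12] K. Chatterjee, Y. Velner. Mean-payoff pushdown games. LICS 2012. Full version: arXiv:1201.2829.
- [CW03] A. Carayol, S. Wöhrle. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. FSTTCS 2003.
- [GZ05] H. Gimbert, W. Zielonka. Games where you can play optimally without any memory. CONCUR 2005.
- [Koz22] A. Kozachinskiy. One-to-two-player lifting for mildly growing memory. STACS 2022.
- [OS24] P. Ohlmann, M. Skrzypczak. Positionality in $\Sigma^0_2$ and a completeness result. STACS 2024.
- [Ser03] O. Serre. Note on winning positions on pushdown games with $\omega$-regular conditions. Information Processing Letters 85, 2003.
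- [Wal01] I. Walukiewicz. Pushdown processes: games and model-checking. Information and Computation 164, 2001.
- [Zie98] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoretical Computer Science 200, 1998.
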